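# Hardness of Learning Threshold Matrices by Any Matrix of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning labels attached to (row, column) pairs, when the hypothesis may be any sign matrix of constant VC dimension. This covers every hypothesis class closed under deleting and reordering rows and columns, except the class of all matrices.

First, we consider learning from label proportions. Given non-monochromatic bags of size two, all satisfied by a linear threshold function (LTF) of the one-hot encoding of the pair, we show that it is NP-hard to find a matrix of constant VC dimension satisfying a $(1/2+\delta)$-fraction of them, for any constant $\delta>0$. This matches the algorithm of Saket (NeurIPS 2021), whose hardness result applies to functions of constantly many LTFs.

Our main result needs no aggregation of labels. Given labeled entries that are all consistent with a matrix of sign-rank three, it is NP-hard to find any matrix of constant VC dimension agreeing with a $(1/2+\delta)$-fraction of them. The reduction is from the recent theorem on 2-to-1 games with perfect completeness. The corresponding theorem on 4-to-1 games gives sign-rank five. The main new tool is a dimension-free small-set expansion theorem for relations of bounded VC dimension.

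## 1 Introduction

In many learning problems an example is a pair $(r,c)$, such as a user and an item, and a classifier is a matrix $H$ with entries in $\{\pm1\}$. Write $\mathrm{sgn}(t)=1$ if $t>0$ and $-1$ otherwise. An LTF over the one-hot encoding of the pair is a matrix $\mathrm{sgn}(\alpha_r+\beta_c)$. A richer standard model is the *rank-$t$ threshold* $\mathrm{sgn}\langle\alpha_r,\beta_c\rangle$ with $\alpha_r,\beta_c\in\mathbb R^t$. Here every row is an LTF over column features that are themselves unknown. For constant $t$, nearly linearly many examples suffice to learn it if running time is ignored [25].

NP-hardness results in learning usually exclude one family of hypotheses at a time, through an analysis of that family's coefficients. For instance, Saket [22] showed that with labels aggregated over bags of size two, no efficient algorithm using functions of constantly many LTFs can beat accuracy $1/2$ unless $\mathrm P=\mathrm{NP}$. That work asked whether more complicated hypotheses can do better.

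On pairs, this question has a natural strongest form. Call a class of sign matrices *hereditary* if it is closed under deleting and reordering rows and columns. The class of all matrices fits any consistent data by memorizing it. *Is there any other hereditary class in which one can efficiently find a non-trivial fit to noiseless data?*

We show that there is none, unless $\mathrm P=\mathrm{NP}$. This holds for LTFs with bags of size two, and for rank-three thresholds with ordinary labels.

### 1.1 Previous Work on LLP

In *learning from label proportions* (LLP), only the proportion of positive labels in each bag of examples is revealed. For bags of size at most two that are consistent with an LTF, [22] gave an algorithm satisfying a $2/5$ fraction of them. It satisfies a $1/2$ fraction when every bag has one label of each sign. The hardness result mentioned above holds even when the target is a monotone OR. Larger bags and further hardness factors were studied in [23], and Boolean hypothesis classes in [13].

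### 1.2 Problem Definition

An instance consists of a set of rows, a set of columns, and an explicit probability distribution over bags with rational weights. Fractions of bags refer to this distribution. A *bag* is a tuple of entries together with a label proportion. A matrix *satisfies* the bag if it labels exactly that proportion of the entries with $+1$.

A bag of size one is just a *labeled entry*. A bag of size two with proportion $1/2$ is *non-monochromatic*.

The VC dimension $\mathrm{VC}(H)$ is the largest number of rows on which the columns of $H$ display every sign pattern. A rank-$t$ threshold has VC dimension at most $t$. A function of $\ell$ LTFs of the one-hot encoding has VC dimension $O(\ell\log(\ell+1))$. Bounded VC dimension is much more general than either: some $n\times n$ matrices of VC dimension two have sign-rank $n^{1/2-o(1)}$ [3].

### 1.3 Our Results

For LLP we prove the following.

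**Theorem 1.1.** *For any constants $D\in\mathbb Z^+$ and $\delta>0$, given non-monochromatic bags of size two, it is NP-hard to distinguish between:*

- YES: *some matrix $\mathrm{sgn}(\alpha_r+\beta_c)$ satisfies all the bags.*
- NO: *no matrix of VC dimension at most $D$ satisfies more than a $(1/2+\delta)$-fraction of the bags.*

The proof, in Sec. 2, is by reduction from ordinary Label Cover. The factor $1/2$ is optimal by the algorithm of [22]. Compared with the hardness result of [22], the hypotheses are much more general, while the target is an LTF over 2-sparse boolean vectors instead of an OR.

Our main result concerns ordinary labels.

**Theorem 1.2.** *For any constants $D\in\mathbb Z^+$ and $\delta>0$, given labeled entries, it is NP-hard to distinguish between:*

- YES: *some rank-three threshold agrees with all the labels.*
- NO: *no matrix of VC dimension at most $D$ agrees with more than a $(1/2+\delta)$-fraction of the labels.*

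A constant matrix achieves $1/2$, so this factor is also optimal. The proof uses the 2-to-1 games theorem of the recent preprint [20] as a black box. Using the 4-to-1 theorem of [11] in its place gives the same statement with rank five. The reduction is stated in Sec. 3 and proved in Appendices B–D.

**Corollary 1.3.** *Let $\mathcal H$ be a hereditary class that omits at least one sign matrix, and let $\delta>0$ be a constant. On the YES instances of either theorem, it is NP-hard to find a member of $\mathcal H$ satisfying a $(1/2+\delta)$-fraction of the bags.*

*Proof.* A matrix of VC dimension at least $a+\lceil\log_2 b\rceil$ contains every $a\times b$ sign matrix, up to reordering. So the matrices in $\mathcal H$ have bounded VC dimension. This bound can be checked in polynomial time, and the theorems apply with $\delta/2$. □

The restriction on $\mathcal H$ is necessary. With all matrices allowed, one can copy the labels in Theorem 1.2, or 2-color the graph of bags in Theorem 1.1.

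Theorem 1.2 also shows that the least VC dimension of a completion of a partial sign matrix is NP-hard to approximate within any constant factor. (An instance that gives some entry both labels is recognizably a NO instance.)

**Previous Related Work.** Computing sign-rank exactly is NP-hard [8]. Gap hardness for real-valued matrix completion appears in [14, 10], where the hypothesis has low rank. Reductions from Unique Games give the factor $1/2+\delta$ for fitting comparisons by an ordering [12] and triplets by an embedding [5]. NP-hardness for several ordering problems is proved in [7]. The results of [12, 5, 7] have imperfect completeness.

Completions of bounded VC dimension, known as *disambiguations*, are studied combinatorially in [2, 9]. We know of no earlier NP-hardness result that excludes all hypotheses of bounded VC dimension.

### 1.4 Overview of the LLP Result

Rows and columns are points of a grid with one axis for each Label Cover label. An entry encodes a string $z\in\{\pm1\}^M$ by the orthant in which its column lies relative to its row. We choose the grid so that all columns in one orthant look alike.

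If a row of the hypothesis is sensitive to $z_i$, then its entries reveal its position along axis $i$. Haussler's packing bound allows this for only $D$ axes. The expected label is therefore close to a mixture of functions of $D$ coordinates, and these coordinates serve as candidate labels. The argument is a finite analogue of the bound on dp-rank in model theory (see [18]).

The outer test, which uses complementary strings at two neighbors of a vertex, is the "first cut" test of [22]. Encoding bits by orientations appears in [7].

### 1.5 Overview of the Main Hardness Result

Consider a 2-to-1 constraint $\pi:[M]\to[m]$. A row is a list of unit vectors $a_1,\dots,a_M\in\mathbb R^3$, and a column is a list $y_1,\dots,y_m$. An entry has label $z$ only if $z\langle a_i,y_{\pi(i)}\rangle>0$ for every $i$, which gives perfect completeness. The $a_i$ must be independent, since otherwise the row would reveal $\pi$.

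**First Cut Approach.** Choose $y_j$ uniformly among the vectors on side $z$ of both its partners $a_i,a_{i'}$. This fails, because $\langle\sum_i a_i,\sum_j y_j\rangle$ is then correlated with $z$.

**Final Test.** Two great circles always meet. We start $y_j$ at a point orthogonal to both partners and move it to side $z$ through an angle whose logarithm is uniform in a long interval. For every function of $y_j$, the drift caused by $z$ is then small compared with the fluctuation caused by the angle. Rare large perturbations play a similar role against majorities in [22], and multi-scale distributions are used in [12].

The soundness analysis has three steps.

*Clustering.* When the row and column are independent, a matrix of bounded VC dimension is close to one with boundedly many distinct rows and columns. This is standard [15, 1].

*Transfer.* The test distribution is almost singular with respect to the independent one, so this approximation could be wrong on every tested entry. We prove that it is not. A relation of bounded VC dimension with tiny measure under independence has small measure under the test, uniformly in $m$ (Theorem C.1).

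*Invariance.* If the two clusterings share no influential coordinate, we pass to Gaussian space. There one can draw $k$ rows such that, for any $k$ prescribed labels, a single random column forms a correctly distributed test with each row. The advantage of the hypothesis is then at most its Rademacher complexity on $k$ points.

## 2 Hardness for LLP-LTF on Bags of Size 2

The transpose of a matrix of VC dimension $D$ has VC dimension less than $2^{D+1}$ [6]. After enlarging $D$, we assume in all proofs that both $H$ and its transpose have VC dimension at most $D$.

**Definition 2.1.** *A Label Cover instance $\mathcal L$ consists of vertex sets $V$ and $U$, a rational probability distribution over edges $e=(v,u)\in V\times U$, and a map $\pi_e:[M]\to[m]$ for each edge. Parallel edges are allowed. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$. The largest probability of a satisfied edge, over all labelings, is $\mathrm{val}(\mathcal L)$.*

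For each $\xi>0$ there are $M,m$ for which it is NP-hard to distinguish $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le\xi$ [4, 21].

We begin with a known construction (see [16]) and include its proof.

**Lemma 2.2.** *For all $n$ and $\theta>0$ there is a finitely supported rational distribution on positive integers $a_1<\dots<a_n$ such that any two subsequences of equal length have laws within total variation distance $\theta$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Draw $b_1<\dots<b_{n-1}$ with error $\theta/2$, and let $B$ bound all their possible values. For a large integer $Z$, independently draw $a_1$ uniformly from $[Z^{B+1}]$ and each gap $a_{t+1}-a_t$ uniformly from $[Z^{b_t}]$.

Fix $t_1<\dots<t_r$. Given $b$, the variables $a_{t_1},a_{t_2}-a_{t_1},\dots,a_{t_r}-a_{t_{r-1}}$ are independent. Each is a uniform variable plus an independent shift of at most $n/Z$ times its range. Dropping the shifts costs at most $n^2/Z$ in total variation. What remains is a fixed randomized function of $(b_{t_2-1},\dots,b_{t_r-1})$. So two subsequences are within $\theta/2+2n^2/Z$, which is at most $\theta$ for large $Z$. □

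**The distributions $\mathcal D_z$.** Given parameters $L,h,\theta$, split $[n]$ into consecutive parts
$$I_0,\{t_1\},I_1,\dots,\{t_L\},I_L,\qquad |I_l|=h.$$
Draw independent sequences $a^1,\dots,a^M$ from Lemma 2.2, with values in some $[N]$. Define

- for $p\in[L]^M$, the row $r(p)=(a^i_{t_{p_i}})_{i\le M}$;
- for $c\in\{0,\dots,L\}^M$, the cell of columns $C(c)=\prod_i\{a^i_t:t\in I_{c_i}\}$.

For $z\in\{\pm1\}^M$, let $c(z)_i=L$ if $z_i=1$ and $c(z)_i=0$ otherwise. The distribution $\mathcal D_z$ draws the sequences, and outputs the row $r(p)$ for a uniform $p$ together with a uniform column of $C(c(z))$. In coordinate $i$, the column minus the row has sign $z_i$.

**Lemma 2.3.** *For all $D,M,\varepsilon$ one can choose $L,h,\theta$ so that the following holds. For every matrix $H$ on $[N]^M\times[N]^M$ as above, there is a random pair $(J,\psi)$, where $J\subseteq[M]$, $|J|\le D$, and $\psi:\{\pm1\}^M\to[-1,1]$ depends only on the coordinates in $J$, such that*
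$$\big|\mathsf E_{\mathcal D_z}[H]-\mathsf E[\psi(z)]\big|\le\varepsilon\quad\text{for all }z.$$

*Proof.* Put $\eta=\varepsilon/(8M)$. Let $\bar H(p,c)$ be the average of row $r(p)$ over $C(c)$, and let $\psi_p(z)=\bar H(p,c(z))$. Then $\mathsf E_{\mathcal D_z}[H]=\mathsf E[\psi_p(z)]$. Let $z(p,c)_i=1$ if $c_i\ge p_i$, and $-1$ otherwise.

*Cells in one orthant look alike.* Suppose that $c$ and $c'$ differ only in coordinate $i$, and that $z(p,c)=z(p,c')$. Fix all sequences except $a^i$. Then
$$\bar H(p,c)-\bar H(p,c')=\sum_{t\in I_{c_i}\cup I_{c'_i}}w_tX_t,$$
where $w_t=\pm1/h$, $\sum_tw_t=0$, and $X_t$ is one fixed $[-1,1]$-valued function evaluated at $(a^i_{t_{p_i}},a^i_t)$.

All these indices $t$ lie on the same side of $t_{p_i}$. By Lemma 2.2, the numbers $\mathsf E[X_tX_{t'}]$ with $t\ne t'$ are within $2\theta$ of a common $\kappa\in[-1,1]$. So the second moment of the difference is
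$$\sum_{t,t'}w_tw_{t'}\big(\mathsf E[X_tX_{t'}]-\kappa\big)\le 8\theta+4/h.$$
Now change one coordinate at a time, and apply Markov's inequality and a union bound. For any given $L$ we can choose $h$ and $\theta$ so that, with probability at least $1-\varepsilon/4$,
$$|\bar H(p,c)-\psi_p(z(p,c))|\le\eta\quad\text{for all }p,c.\tag{1}$$

*Few coordinates are relevant.* Fix sequences satisfying (1). Let $J_p$ be the set of $i$ such that flipping $z_i$ changes $\psi_p(z)$ by more than $4\eta$ for some $z$. Group the points $p$ according to $J_p$ and the vector $(\lfloor\psi_p(z)/\eta\rfloor)_z$. There are at most $C_1$ groups, where $C_1$ does not depend on $L$.

Suppose that $p$ and $p'$ are in the same group and $p_i<p'_i$ for some $i\in J_p$. Take $z$ witnessing $i\in J_p$, and let $c$ be $c(z)$ with its $i$th coordinate replaced by $p_i$. The strings $z(p,c)$ and $z(p',c)$ agree with $z$ outside $i$ and differ from each other at $i$. By (1),
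$$|\bar H(p,c)-\bar H(p',c)|>4\eta-\eta-2\eta=\eta.$$
So the two rows disagree on at least an $\eta/2$ fraction of $C(c)$.

At most $M2^ML$ cells have at most one coordinate outside $\{0,L\}$. Under the uniform measure on their union, the two rows are at distance at least $\eta/(2M2^ML)$. By Theorem A.2, the restriction $p|_{J_p}$ takes at most $C_2L^D$ values within a group, where $C_2$ does not depend on $L$. A group with $|J_p|>D$ therefore has at most $C_2L^{M-1}$ members. Choose $L\ge4C_1C_2/\varepsilon$. Then $|J_p|\le D$ for all but an $\varepsilon/4$ fraction of the $p$.

If (1) holds and $|J_p|\le D$, let $J=J_p$, and obtain $\psi$ from $\psi_p$ by setting the coordinates outside $J$ to $1$. Then $|\psi-\psi_p|\le4\eta M=\varepsilon/2$ everywhere. Otherwise, which happens with probability at most $\varepsilon/2$, let $J=\emptyset$ and $\psi=0$. □

*Proof.* (of Theorem 1.1) Take $\varepsilon=\delta/2$ and a Label Cover instance with $\xi=\delta/(2D^2)$. The rows and the columns are each indexed by $V\times[N]^M$. A bag is sampled as follows.

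1. Draw an edge $e=(v,u)$, and then an independent edge $e'=(v',u)$ conditioned on $u$.
2. Draw $x\in\{\pm1\}^m$ uniformly.
3. Independently draw an entry of the block $(v,v)$ from $\mathcal D_{x\circ\pi_e}$, and an entry of the block $(v',v')$ from $\mathcal D_{-x\circ\pi_{e'}}$. Output them as a non-monochromatic bag.

Suppose that $\sigma$ satisfies every edge. Set $\alpha_{(v,r)}=-r_{\sigma(v)}$ and $\beta_{(v,c)}=c_{\sigma(v)}$. The two entries get the labels $x_{\sigma(u)}$ and $-x_{\sigma(u)}$, so every bag is satisfied.

Now suppose that $\mathrm{val}(\mathcal L)\le\xi$, and fix $H$. Draw $(J,\psi)$ and $(J',\psi')$ independently from Lemma 2.3, applied to the blocks of $v$ and $v'$. The fraction of satisfied bags is at most
$$\tfrac12-\tfrac12\mathsf E\big[\psi(x\circ\pi_e)\,\psi'(-x\circ\pi_{e'})\big]+\varepsilon.$$

Let $\chi$ be the probability that $\pi_e(J)$ meets $\pi_{e'}(J')$. Label each $v$ by a random element of a random $J$. Label each $u$ by a random element of $\pi_{e'}(J')$, for a fresh choice of $e'$ and $J'$. This shows that $\chi\le D^2\xi=\delta/2$.

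When the two projected sets are disjoint, the expectation over $x$ equals $\mathsf E_x[\psi(x\circ\pi_e)]\cdot\mathsf E_x[\psi'(x\circ\pi_{e'})]$. Given $u$ alone, these two factors are i.i.d., so their product has nonnegative mean. The displayed expectation is therefore at least $-2\chi$. At most a $\frac12+\chi+\varepsilon\le\frac12+\delta$ fraction of the bags is satisfied. □

## 3 $d$-to-1 Label Cover and Statement of Hardness Reduction

A Label Cover instance is *$d$-to-1* if $|\pi_e^{-1}(j)|\le d$ for all $e$ and $j$.

**Theorem 3.1** ([20] for $d=2$, [11] for $d=4$)**.** *For every $\xi>0$ there are $M,m$ such that, given a $d$-to-1 instance $\mathcal L$, it is NP-hard to distinguish $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le\xi$.*

Theorem 1.2 follows from this and the reduction below.

**Theorem 3.2.** *For all $d\ge2$, $D\in\mathbb Z^+$ and $\delta>0$ there is $\xi>0$ such that, for any fixed $M$ and $m$, a polynomial time reduction maps a $d$-to-1 instance $\mathcal L$ to labeled entries with the following properties.*

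- (Completeness) *If $\mathrm{val}(\mathcal L)=1$, then some rank-$(d+1)$ threshold agrees with all the labels.*
- (Soundness) *If $\mathrm{val}(\mathcal L)\le\xi$, then no matrix of VC dimension at most $D$ agrees with more than a $(1/2+\delta)$-fraction of the labels.*

The reduction is given in Appendix B. Its two main ingredients are proved in Appendices C and D.

## 4 Conclusions and Future Work

We have shown that, unless $\mathrm P=\mathrm{NP}$, no hereditary class short of all matrices allows an efficient non-trivial fit to LTFs from label proportions. Given the 2-to-1 games theorem, the same holds for rank-three thresholds with ordinary labels. Neither proof uses any representation of the hypothesis.

Rank-one thresholds can be fitted in polynomial time, and we leave open whether Theorem 1.2 holds for rank two. Our results also require $D$ to be a constant. They say nothing about hypotheses whose VC dimension grows with the matrix, such as quadratic thresholds of the one-hot encoding. It would be interesting to reach polylogarithmic $D$.

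## A Preliminaries for Hardness Results

**Theorem A.1** (Sauer–Shelah and Massart, see [24])**.** *If $\mathrm{VC}(H)\le D$, then the columns display at most $(k+1)^D$ patterns on any sequence of rows $r_1,\dots,r_k$. For uniform $z\in\{\pm1\}^k$,*
$$\mathsf E_z\max_c\frac1k\sum_{a=1}^kz_aH(r_a,c)\le\sqrt{\frac{2D\ln(k+1)}k}.$$

**Theorem A.2** ([15])**.** *Consider a family of $\pm1$-valued functions of VC dimension at most $D$ on a probability space. A subfamily in which every two members disagree with probability at least $\beta$ has size at most $e(D+1)(2e/\beta)^D$.*

**Influences.** For a square-integrable $\mathbb R^K$-valued function $f$ on a product space, let $f=\sum_Sf_S$ be its Efron–Stein decomposition. Put
$$\mathrm{Inf}_j(f)=\sum_{S\ni j}\|f_S\|^2,\qquad \mathrm{Inf}^{\le\ell}_j(f)=\sum_{S\ni j,\ |S|\le\ell}\|f_S\|^2,\qquad N_\gamma f=\sum_S(1-\gamma)^{|S|}f_S.$$
Thus $\sum_j\mathrm{Inf}_j^{\le\ell}(f)\le\ell\|f\|^2$.

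Let $\Omega$ be a finite probability space, and let $L^2_0(\Omega)$ be its space of mean-zero functions. A function on $\Omega^m$ is a multilinear polynomial in $m$ copies of an orthonormal basis of $L_0^2(\Omega)$. Its *Gaussian version* substitutes the coordinates of $m$ independent standard Gaussian vectors in $L^2_0(\Omega)$.

**Theorem A.3** (Invariance principle, qualitative form of [19, Theorem 3.20])**.** *For every finite $\Omega$ and all $\gamma,\theta\in(0,1)$ there is $\tau_0>0$ such that the following holds for all $m$. If $f:\Omega^m\to[0,1]$ and all influences of $N_\gamma f$ are at most $\tau_0$, then the Gaussian version $F$ of $N_\gamma f$ satisfies $\mathsf E[\mathrm{dist}(F,[0,1])^2]\le\theta^2$.*

Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, with the uniform measure.

**Fact A.4.** *Let $d\ge2$. An orthogonally invariant Markov kernel on $\mathbb S$ that has a density is compact on $L^2(\mathbb S)$, and has norm less than $1$ on $L_0^2(\mathbb S)$.*

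Indeed, by the Funk–Hecke formula its eigenvalue on the harmonics of degree $n$ is the mean of the normalized Gegenbauer polynomial $G_n(\langle y,y'\rangle)$ over one step $y\to y'$. For $|t|<1$, we have $|G_n(t)|<1$ when $n\ge1$, and $G_n(t)\to0$ as $n\to\infty$.

## B Hardness Reduction and Proof of Theorem 3.2

Set $\varepsilon=\delta/4$ and choose an integer $k$ with
$$\sqrt{2D\ln(k+1)/k}\le\varepsilon.\tag{2}$$
Let $X=\mathbb S^d$ be the set of $d$-tuples of points of $\mathbb S$, and let $Y=\mathbb S$. Both carry the uniform measure. For $z\in\{\pm1\}$, Fig. 1 defines a distribution $\mu_z$ on $X\times Y$.

---

1. Draw $x=(x^1,\dots,x^d)\in X$ uniformly. Almost surely these vectors span a hyperplane.
2. Let $b$ be one of the two unit normals to this hyperplane, chosen uniformly.
3. Draw $w$ uniformly from $W(x)$, the set of unit vectors in the hyperplane that have positive inner product with every $x^i$.
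4. Independently draw $\phi$ with $\ln\phi$ uniform in $[-48k,0]$.
5. Output $(x,y)$, where $y=b\cos\phi+zw\sin\phi$.

---

Figure 1: Distribution $\mu_z$.

Define $T_z:L^2(Y)\to L^2(X)$ by $T_zg(x)=\mathsf E_{\mu_z}[g(y)\mid x]$, and write $T_z=P+zA$.

**Lemma B.1.**

1. *The distribution $\mu_z$ is orthogonally invariant and has uniform marginals. Almost surely, $z\langle x^i,y\rangle>0$ for all $i$.*
2. *It has a density $p$ on $X\times Y$, and $\mathsf E_{\mu_z}[p^{r}]<\infty$ for $r=1/(d-1)$.*
3. *For every $g\in L^2(Y)$, the function $Pg$ is even and $Ag$ is odd under $x\mapsto-x$. Moreover,*
$$\|Pg\|^2+k\|Ag\|^2\le\|g\|^2.\tag{3}$$

*Proof.* The first item is immediate from Fig. 1.

For the second, fix $x$. A uniform point of $\mathbb S$ also has the form $b\cos\phi+w\sin\phi$, where now $w$ is uniform on the unit sphere of the hyperplane and $\phi\in[0,\pi/2]$ has density proportional to $\sin^{d-1}\phi$. Hence $p(x,y)\le C/|W(x)|$, where $C=C(d,k)$ and $|W(x)|$ is the normalized measure of $W(x)$.

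Let $\Delta_i$ be the distance from $x^i$ to the span of the other $d-1$ vectors, and let $\Delta=\min_i\Delta_i$. The sum of the basis dual to $x^1,\dots,x^d$ has norm at most $d/\Delta$ and inner product $1$ with each $x^i$. After normalization, its inner products are at least $\Delta/d$. So $W(x)$ contains an open cap of radius $\Delta/d$, which gives $|W(x)|=\Omega(\Delta^{d-1})$ and $p^r=O(1/\Delta)$.

Each $\Delta_i$ is the length of the projection of a uniform unit vector onto a plane. Thus $\Pr[\Delta\le t]=O(t^2)$, and $\mathsf E[1/\Delta]<\infty$.

For the third item, $W(-x)=-W(x)$ gives $T_{-1}g(x)=T_1g(-x)$, which proves the parity claims. To prove (3), condition on $(x,b,w)$ instead of $x$. By Jensen's inequality this can only increase both norms on the left.

By invariance, $(b,w)$ is a uniform orthonormal pair. Equivalently, it is a uniform point on a uniform oriented great circle. On that circle, the two operators multiply the Fourier coefficient of $g$ at frequency $\omega\in\mathbb Z$ by $\mathsf E\cos\omega\phi$ and $\mathrm i\,\mathsf E\sin\omega\phi$, respectively. Since $(\mathsf E\cos\omega\phi)^2\le1-\mathsf E\sin^2\omega\phi$, it suffices to show that
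$$k(\mathsf E\sin\omega\phi)^2\le\mathsf E\sin^2\omega\phi\quad\text{for all integers }\omega\ge1.$$

The integral of $(\sin t)/t$ over any interval of positive reals has absolute value at most $2$. So the left side is at most $4k/(48k)^2=1/(576k)$. The right side is at least
$$\frac1{48k}\int_{1/2}^1\sin^2(\omega t)\,dt=\frac1{48k}\Big(\frac14-\frac{\sin2\omega-\sin\omega}{4\omega}\Big)\ge\frac1{48k}\cdot\frac1{12}=\frac1{576k}.$$
The inequality is clear for $\omega\ge3$, and is checked directly for $\omega=1,2$. □

**The instance.** Let $[\cdot]:\mathbb S\to\Gamma$ round each vector to a nearest point of a finite net $\Gamma\subset\mathbb S$, applied to tuples coordinatewise. The rows are $V\times\Gamma^M$ and the columns are $U\times\Gamma^m$. Fig. 2 samples a labeled entry.

---

1. Draw an edge $e=(v,u)$ and a uniform $z\in\{\pm1\}$.
2. Draw $(\mathbf x,\mathbf y)=(x_j,y_j)_{j\in[m]}$ from $\mu_z^{\otimes m}$.
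3. Define $\mathbf a=(a_1,\dots,a_M)$ by $a_i=x_j^l$, where $i$ is the $l$th smallest element of $\pi_e^{-1}(j)$.
4. Output the entry $\big((v,[\mathbf a]),(u,[\mathbf y])\big)$ with label $z$.

---

Figure 2: Distribution over labeled entries.

Call an outcome *valid* if $z\langle[a_i],[y_{\pi_e(i)}]\rangle>0$ for all $i$. Before rounding, these inequalities hold almost surely. There are finitely many maps $[M]\to[m]$, so for a fine enough net an outcome is valid with probability at least $1-\varepsilon/2$, whatever the edge.

For each map, condition on validity and round the probabilities to rationals without enlarging the support. This gives finitely many fixed tables, from which the instance is built in polynomial time. With fine enough rounding, the instance is within total variation distance $\varepsilon$ of Fig. 2. No constant in the soundness analysis depends on $\Gamma$, $M$ or $m$.

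### B.1 Proof of Completeness of Theorem 3.2

Let $\sigma$ satisfy every edge. Assign to each row of $v$ its $\sigma(v)$th vector, and to each column of $u$ its $\sigma(u)$th vector. Since $\pi_e(\sigma(v))=\sigma(u)$, the inner product on every valid outcome has sign $z$. □

### B.2 Proof of Soundness of Theorem 3.2

Fix $H$. For an edge $e$, let $H_e:X^m\times Y^m\to\{\pm1\}$ give the value of $H$ on the entry produced in Fig. 2. For any bounded function $F$ on this space, put
$$\mathrm{adv}(F)=\tfrac12\big(\mathsf E_{\mu_1^{\otimes m}}[F]-\mathsf E_{\mu_{-1}^{\otimes m}}[F]\big).$$
Then $H$ agrees with at most a fraction
$$\tfrac12+\tfrac12\mathsf E_e[\mathrm{adv}(H_e)]+\varepsilon\tag{4}$$
of the labels.

**Clustering.** By Lemma C.2, Theorem C.1 applies to both $\mu_1$ and $\mu_{-1}$. Apply it with exponent $2D$ and error $\varepsilon$, and let $\delta_0$ be the smaller of the two resulting constants. Put $\beta=\varepsilon\delta_0/2$ and $K=\lceil e(D+1)(2e/\beta)^D\rceil$.

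Consider the *independent experiment*, which draws an edge and then draws $\mathbf x$ and $\mathbf y$ independently and uniformly. For every edge, $\mathbf a$ is a list of independent uniform vectors. So given $v$ alone, the row is independent of the column.

Apply Theorem A.2 to a maximal separated set of rows of $v$, under the law of the column given $v$. This gives at most $K$ representative rows for $v$. Every row $r$ of $v$ disagrees with its representative $r^*$ with probability at most $\beta$.

Likewise, given $u$ alone, the column is independent of $r^*$. Choose at most $K$ representative columns for $u$, so that every column $c$ of $u$ disagrees with its representative $c^*$ with probability at most $\beta$ under the law of $r^*$ given $u$.

Let $H^*(r,c)=H(r^*,c^*)$. In the independent experiment, $\Pr[H\ne H^*]\le2\beta$. So for all but an $\varepsilon$ fraction of the edges, the set $E_e=\{H_e\ne H_e^*\}$ has uniform measure less than $\delta_0$.

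**Transfer.** On any $n$ rows, the disagreement pattern of a column $c$ is determined by the pattern of $c$ on those rows and the pattern of $c^*$ on their representatives. So there are at most $(n+1)^{2D}$ such patterns. For each of the edges above, Theorem C.1 gives $\mu_z^{\otimes m}(E_e)\le\varepsilon$ for both values of $z$. Hence
$$\mathrm{adv}(H_e)\le\mathrm{adv}(H_e^*)+2\varepsilon.\tag{5}$$

**Decoding.** Let $f_v(\mathbf a)\in\mathbb R^K$ be the standard basis vector indicating the representative of $(v,[\mathbf a])$. Define $g_u(\mathbf y)$ in the same way for columns. These functions depend only on their vertices. We have $H_e^*=f_v^{\mathsf T}B_eg_u$, where $B_e$ is the submatrix of $H$ on the representatives, padded by repetition to size $K\times K$. In particular, $\mathrm{VC}(B_e)\le D$.

Take $\ell$ and $\tau$ from Lemma D.1, and define
$$L_v=\{i:\mathrm{Inf}_i^{\le d\ell}(f_v)>\tau/d\},\qquad L_u=\{j:\mathrm{Inf}_j^{\le\ell}(g_u)>\tau\}.$$
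Then $|L_v|\le d^2\ell/\tau$ and $|L_u|\le\ell/\tau$. Set $\xi=\varepsilon\tau^2/(d\ell)^2$. Choosing labels at random from these lists shows that, when $\mathrm{val}(\mathcal L)\le\xi$, the set $\pi_e(L_v)$ meets $L_u$ for at most an $\varepsilon$ fraction of the edges.

Consider any other edge, and view $f_v$ as a function $f$ on $X^m$. An Efron–Stein component involving at most $\ell$ of the $x_j$ involves at most $d\ell$ of the $a_i$. So
$$\mathrm{Inf}_j^{\le\ell}(f)\le\sum_{i\in\pi_e^{-1}(j)}\mathrm{Inf}_i^{\le d\ell}(f_v)\le\tau\quad\text{for all }j\in L_u.$$
Lemma D.1 now gives $\mathrm{adv}(H_e^*)\le2\varepsilon$.

Together with (5), this shows that $\mathrm{adv}(H_e)\le4\varepsilon$ for all but a $2\varepsilon$ fraction of the edges. Therefore $\mathsf E_e[\mathrm{adv}(H_e)]\le6\varepsilon$, and (4) is at most $1/2+4\varepsilon=1/2+\delta$. □

## C Small-Set Expansion for Bounded VC Dimension

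Let $\mu$ be a distribution on a product $X\times Y$ of standard probability spaces. Assume that it has a density $p$ with respect to the product $\bar\mu$ of its marginals. All densities and integrals below are with respect to these marginals.

For $s\ge1$, the *resampling kernel* $Q_s$ on $Y$ acts as follows. From $y_0$, draw $x_1,\dots,x_s$ independently from $\mu(\cdot\mid y_0)$. Then draw $y$ from the posterior density
$$q(y\mid x_1,\dots,x_s)=\frac1Z\prod_{a=1}^sp(x_a,y),\qquad Z=\int\prod_{a=1}^sp(x_a,y')\,dy'.$$
This kernel has a symmetric density. Call $\mu$ *mixing* if, for every $s$, the density of $Q_s^t$ tends to $1$ in $L^\infty$ as $t\to\infty$. For example, every finite distribution with full support is mixing.

Say that a measurable set $E\subseteq X^m\times Y^m$ has *exponent $D$* if, for all $n$ and all $\mathbf x_1,\dots,\mathbf x_n$, the set $\{a:(\mathbf x_a,\mathbf y)\in E\}$ takes at most $(n+1)^D$ values as $\mathbf y$ varies.

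**Theorem C.1.** *Let $\mu$ be mixing. For all $D$ and $\varepsilon>0$ there is $\delta_0>0$ such that, for every $m$ and every $E\subseteq X^m\times Y^m$ of exponent $D$,*
$$\bar\mu^{\otimes m}(E)<\delta_0\quad\Longrightarrow\quad\mu^{\otimes m}(E)\le\varepsilon.$$

For rectangles in the noisy cube, this is the qualitative form of small-set expansion. The counting step below is in the spirit of Zarankiewicz-type arguments for bounded VC dimension [17].

*Proof.* Put $s=D+1$. For distributions $\nu,\nu'$ on $X\times Y$, say that $\nu$ *steps to* $\nu'$ if the following holds for every $n\ge s$. There are random $x_1,\dots,x_n\in X$, and a random $y_S\in Y$ for each $s$-subset $S\subseteq[n]$, such that:

(a) $(x_a,y_S)\sim\nu$ for $a\in S$, and these $x_a$ are i.i.d. conditionally on some random variable that determines $y_S$;

(b) $(x_b,y_S)\sim\nu'$ for $b\notin S$.

*One step preserves non-negligible measure.* We claim that for every $\alpha>0$ there is $\alpha'>0$, depending only on $\alpha$ and $D$, with the following property. If $\nu$ steps to $\nu'$ and $\nu^{\otimes m}(E)\ge\alpha$, then $\nu'^{\otimes m}(E)\ge\alpha'$.

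Since $s>D$, we can choose $n$ with $\binom ns\alpha^s/2>(n+1)^D$. Put $\alpha'=\alpha^s/(2n)$. Run the construction independently in each of the $m$ coordinates. By (a) and Jensen's inequality,
$$\Pr\big[(\mathbf x_a,\mathbf y_S)\in E\text{ for all }a\in S\big]\ge\alpha^s.$$
Suppose that $\nu'^{\otimes m}(E)<\alpha'$. By (b) and a union bound, $\{a:(\mathbf x_a,\mathbf y_S)\in E\}$ is exactly $S$ with probability at least $\alpha^s/2$. The expected number of sets $S$ realized in this way exceeds $(n+1)^D$, a contradiction. This proves the claim.

It remains to reach $\bar\mu$ from $\mu$ in finitely many steps. Let $\mu_t$ be obtained from $\mu$ by applying $t$ transitions of $Q_s$ to the second component.

*$\mu_t$ steps to $\mu_{t+1}$.* Draw $y_0$, and then draw $x_1,\dots,x_n$ independently from $\mu(\cdot\mid y_0)$. For each $S$, draw $y'_S$ from the posterior given $x_S=(x_a)_{a\in S}$. Obtain $y_S$ from $y'_S$ by $t$ transitions of $Q_s$.

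The pair $(x_S,y'_S)$ has the same law as $(x_S,y_0)$. So (a) holds, conditioning on $(y'_S,y_S)$. For $b\notin S$, the variables $x_b,y_0,y'_S,y_S$ form a Markov chain whose middle transition is $Q_s$. This gives (b).

*For large $t$, $\mu_t$ steps to $\bar\mu$.* The distribution $\mu_t$ has the same marginals as $\mu$, and its density tends to $1$ in $L^\infty$ by mixing. Take $t$ so large that the posterior density $\tilde q(y\mid x_S)$ of $\mu_t$, given $s$ samples, lies in $[0.9,1.1]$.

Draw $y_0$, and then draw $x_1,\dots,x_n$ independently from $\mu_t(\cdot\mid y_0)$. Put
$$R(y',y)=\mathsf E_{x_S}\big[\tilde q(y'\mid x_S)\,\tilde q(y\mid x_S)\big]-1.$$
Then $|R|\le0.21$, and $R$ integrates to zero in each variable. Hence
$$\tilde q(y_0\mid x_S)\,\tilde q(y\mid x_S)-R(y_0,y)\tag{6}$$
is a positive probability density in $(y_0,y)$, and both of its marginals equal $\tilde q(\cdot\mid x_S)$.

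Draw $y_S$ given $(x_S,y_0)$ so that (6) is the density of $(y_0,y_S)$ given $x_S$. Then $(x_S,y_S)$ has the law of $(x_S,y_0)$, which gives (a). The average of (6) over $x_S$ is $1$, so $y_S$ is independent of $y_0$. For $b\notin S$, the variable $x_b$ is independent of $y_S$ given $y_0$. Thus $(x_b,y_S)\sim\bar\mu$, which gives (b).

The number of steps, $t+1$, depends only on $\mu$ and $D$. Applying the claim that many times, starting from $\alpha=\varepsilon$, yields $\delta_0$. □

**Lemma C.2.** *Each $\mu_z$ of Fig. 1 is mixing. Each $T_z$ is compact and has norm less than $1$ on $L_0^2(Y)$.*

*Proof.* Every $Q_s$ is orthogonally invariant and has a density, so Fact A.4 applies to it. Since $T_z^*T_z=Q_1$, the second assertion follows.

Let $r\le1$ be as in Lemma B.1, and let $y_0$ be uniform. Jensen's inequality and then Cauchy–Schwarz give
$$\iint Q_s^{1+r/2}\le\mathsf E\big[q(y_0\mid x_1,\dots,x_s)^{r/2}\big]\le\Big(\mathsf E\prod_ap(x_a,y_0)^r\Big)^{1/2}\big(\mathsf E[Z^{-r}]\big)^{1/2},$$
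where the power of $Q_s$ on the left is taken pointwise.

By invariance, $\mathsf E[p(x_a,y_0)^r\mid y_0]$ is constant. So the first expectation on the right is $(\mathsf E_{\mu_z}[p^r])^s<\infty$. Since $Z$ is the density of $(x_1,\dots,x_s)$, the second is $\int_{Z>0}Z^{1-r}\le1$.

By invariance again, all rows and columns of the kernel have the same finite $L^{1+r/2}$ norm. By Young's inequality for integral operators, $Q_s$ is bounded from $L^a$ to $L^{a'}$ whenever $0\le1/a-1/a'\le r/(2+r)$. Therefore some iterate $Q_s^{t_0}$ is bounded from $L^1$ to $L^\infty$, and its density is at most some constant $C$.

Let $\lambda<1$ be the norm of $Q_s$ on $L^2_0(Y)$. The density of $Q_s^{t+2t_0}$ differs from $1$ by at most $C^2\lambda^t$, which tends to zero. □

## D Invariance for Clustered Hypotheses

Let $\Sigma_K\subset\mathbb R^K$ be the probability simplex. The parameters $D,\varepsilon,k$ are as in (2).

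**Lemma D.1.** *For every $K$ there are $\ell$ and $\tau>0$ such that the following holds for all $m$. Let $B$ be a $K\times K$ sign matrix with $\mathrm{VC}(B)\le D$. Let $f:X^m\to\Sigma_K$ and $g:Y^m\to\Sigma_K$ satisfy*
$$\min\{\mathrm{Inf}_j^{\le\ell}(f),\mathrm{Inf}_j^{\le\ell}(g)\}\le\tau\quad\text{for all }j.$$
*Then $\mathrm{adv}(f^{\mathsf T}Bg)\le2\varepsilon$.*

*Proof.* The operators $T_z$ fix constants and preserve means. By Lemma C.2, both have norm at most some $\rho<1$ on mean-zero functions. Put
$$\Lambda_z=\mathsf E_{\mu_z^{\otimes m}}[f^{\mathsf T}Bg]=\sum_S\big\langle f_S,\,B\,T_z^{\otimes m}g_S\big\rangle.$$
We have $\|f\|,\|g\|\le1$, and $B$ has operator norm at most $K$. We make four changes, each of which alters each $\Lambda_z$ by at most $\varepsilon/4$. The first three are routine preparation for Theorem A.3. They keep $f$ and $g$ simplex-valued and do not increase the norm of any Efron–Stein component.

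*Finite spaces.* By compactness, for any $\theta_1>0$ there are finite partitions of $X$ and $Y$ whose conditional expectations satisfy $\|T_z-\Pi_XT_z\Pi_Y\|\le\theta_1$ for both $z$. Take the partition of $X$ to be invariant under negation.

Replace $f$ and $g$ by their conditional expectations in every coordinate. On components of degree $n$, the tensor powers of the two operators differ in norm by at most $n\theta_1\rho^{n-1}\le\theta_1/(1-\rho)$. So $\theta_1=\varepsilon(1-\rho)/(4K)$ suffices.

From now on, $X$ and $Y$ denote the finite spaces of cells, and $P$ and $A$ denote the compressed operators. Item 3 of Lemma B.1 still holds for them.

*Smoothing.* Replace $f$ and $g$ by $N_\gamma f$ and $N_\gamma g$. Since $\rho^n(1-(1-\gamma)^{2n})\le2\gamma/(1-\rho)$, the choice $\gamma=\varepsilon(1-\rho)/(8K)$ suffices. Each function now has total influence at most $1/\gamma$.

*Removing influential coordinates.* Let $\tau_0$ be given by Theorem A.3 for both finite spaces, with this $\gamma$ and with $\theta=\varepsilon/(16K^2)$. Choose $\tau$, and then $\ell$, so that
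$$\frac{2K\sqrt{2\tau}}{\gamma\tau_0}\le\frac\varepsilon4,\qquad(1-\gamma)^{2\ell}\le\tau.$$
Then $\min\{\mathrm{Inf}_j(f),\mathrm{Inf}_j(g)\}\le2\tau$ for every $j$.

Let $J$ be the set of coordinates where either influence exceeds $\tau_0$, so that $|J|\le2/(\gamma\tau_0)$. Average both functions over the coordinates in $J$. By Cauchy–Schwarz, $\Lambda_z$ changes by at most
$$K\sum_{j\in J}\sqrt{\mathrm{Inf}_j(f)\,\mathrm{Inf}_j(g)}\le K|J|\sqrt{2\tau}\le\varepsilon/4.$$
Averaging commutes with $N_\gamma$, so Theorem A.3 now applies to every output coordinate of $f$ and $g$.

*Passing to Gaussians.* Let $F$ and $G$ be the Gaussian versions of $f$ and $g$. Call a jointly Gaussian pair of standard vectors $\zeta\in L_0^2(X)$ and $\upsilon\in L_0^2(Y)$ a *$z$-pair* if
$$\mathsf E\big[\langle\zeta,\varphi\rangle\langle\upsilon,\varphi'\rangle\big]=\langle\varphi,(P+zA)\varphi'\rangle\quad\text{for all }\varphi,\varphi'.$$
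By multilinearity, $\mathsf E[F^{\mathsf T}BG]=\Lambda_z$ on $m$ independent $z$-pairs.

The coordinates of $F$ sum to $1$ identically. So its distance from $\Sigma_K$ is at most twice the sum of their negative parts. By Theorem A.3, this distance has $L^2$ norm at most $2K\theta$, and the same holds for $G$. Replacing $F$ and $G$ by their nearest points $\bar F,\bar G\in\Sigma_K$ therefore changes $\Lambda_z$ by at most $4K^2\theta=\varepsilon/4$.

Write $\bar\Lambda_z$ for the resulting value. We have shown that the original functions satisfy
$$\mathrm{adv}(f^{\mathsf T}Bg)\le\tfrac12(\bar\Lambda_1-\bar\Lambda_{-1})+\varepsilon.\tag{7}$$

*One column against $k$ rows.* Split $L^2_0(X)$ into its even and odd subspaces. Let $\zeta_0$ be standard Gaussian in the even subspace, and let $\zeta_1,\dots,\zeta_k$ be standard Gaussian in the odd subspace. Let $\upsilon_0$ be standard Gaussian in $L_0^2(Y)$, and let $z_1,\dots,z_k$ be uniform signs. All of these are independent. By (3), we may define
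$$\upsilon=P^*\zeta_0+\sum_{a=1}^kz_aA^*\zeta_a+(I-P^*P-kA^*A)^{1/2}\upsilon_0.$$
The range of $P$ is even and the range of $A$ is odd. Hence, given the signs, $\upsilon$ is standard Gaussian and $(\zeta_0+\zeta_a,\upsilon)$ is a $z_a$-pair for every $a$.

Take $m$ independent copies of these Gaussian vectors, all with the same signs. Given them, independently draw a row index $r_a$ from the probability vector $\bar F(\zeta_0+\zeta_a)$ for each $a$, and a column index $c$ from $\bar G(\upsilon)$. Then $\mathsf E[B(r_a,c)\mid z_1,\dots,z_k]=\bar\Lambda_{z_a}$. Also, $(r_1,\dots,r_k)$ is independent of the signs. By Theorem A.1 and (2),
$$\tfrac12(\bar\Lambda_1-\bar\Lambda_{-1})=\mathsf E\Big[\frac1k\sum_az_aB(r_a,c)\Big]\le\mathsf E\Big[\max_{c'}\frac1k\sum_az_aB(r_a,c')\Big]\le\varepsilon.$$
Together with (7), this proves the lemma. □
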